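# How Much Is a Random Direction Worth? Sharp Intrinsic Dimensions for Single and Layer-wise Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A network confined to a random $d$-dimensional parameter subspace has a tangent kernel of rank at most $d$, so its linearization cannot fit generic labels on $N>d$ points. We ask how many labels the network itself can fit to arbitrary accuracy, and whether it matters that the subspace is drawn layer by layer. We answer both questions for infinitely wide, bias-free tanh networks of depth $L$. With a single Gaussian projection, the critical dimension is $2N/(L+1)$, up to an additive two. With an independent projection of dimension $d_\ell$ in each layer, the threshold is $N=\sum_\ell 2^{L-\ell}(d_\ell-1)$, up to two labels. Layer-wise projection is therefore exponentially more efficient in the depth. For separated inputs at logarithmic depth, it fits every labelling with $O(\log N)$ directions, while a single projection needs order $N/\log N$. Neither threshold depends on the dataset. A main ingredient is a determinant inequality for iterated arcsine kernels that holds for every input Gram matrix.

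## 1 Introduction

Li et al. (2018) measure the difficulty of a task by its *intrinsic dimension*: the least $d$ for which a random affine subspace $\theta_0+P\phi$, $\phi\in\mathbb R^d$, yields a good solution. Gressmann et al. (2020) observed that training improves when different parts of the network receive separate projections. Anonymous (2027) studies this block construction at infinite width with $d$ fixed, and identifies a rank threshold at $d=N$. Below it, the projected tangent kernel is singular and the linearized model has a residual floor.

The floor belongs to the linearization. Does the subspace itself have one? If so, where does it begin, and does it distinguish a block projection from a single one? Neither parameter counting nor kernel rank separates the two constructions.

**Our approach.** At fixed $d$, a wide network converges to a nonlinear Gaussian field indexed by $\phi$. Far from the origin its units saturate, and a saturated layer turns a perturbation of size $s$ into one of size $\sqrt s$. The field can thus become rough enough to fill a space of dimension much larger than $d$. A block projection can saturate the hidden layers while controlling the output scale separately. A single projection must enlarge all layers together, and this constraint removes most of the gain.

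### 1.1 Our Contributions

Call a subspace *universal* if it approximates every label vector in $\mathbb R^N$ arbitrarily well. Put

$$Q=\sum_{\ell=1}^L2^{L-\ell}(d_\ell-1).$$

We prove the following for all equal-norm, pairwise non-parallel inputs (Theorems 4.2 and 4.3).

| Projection | Universal with positive probability | Residual floor almost surely |
|---|---|---|
| Single | $N<\frac{L+1}2(d-1)$ | $N\ge\frac{L+1}2d$ |
| Block | $N<Q$ | $N\ge Q+2$ |

For a single projection, the success probability is $1-O(d^{-1/2})$, uniformly over depths and datasets. For equal blocks and $N\le0.99Q$, it is close to one once the depth exceeds a constant plus a very slowly growing function of $N$ and the inverse input separation. We also bound the rate at which the residual of a single projection falls with $\|\phi\|$ (Theorem 4.5).

These results describe what the subspace contains. Accurate solutions may have very large norm, and we do not claim that gradient descent finds them.

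## 2 Related Work

**Random Subspace Training.** Larsen et al. (2022) relate the threshold dimension to the Gaussian width of a loss sublevel set. Cheng et al. (2026) give a conic formulation and a predictor for quadratic losses, and also treat layer-wise maps under product assumptions. These theories are sharp for convex targets, but do not evaluate the threshold for a nonlinear network. Anonymous (2027), whose construction and order of limits we adopt, studies preservation of the tangent kernel. To our knowledge, neither of our thresholds, nor the separation between them, was previously known.

**Memorization.** By Sard's theorem, a smooth model needs $N$ parameters to interpolate generic labels exactly (see Madden, 2024). This does not constrain the closure of its range, which is our subject. Park et al. (2021) and Vardi et al. (2022) memorize discrete labels with $o(N)$ parameters using designed networks. Here all directions are random and the labels are arbitrary reals.

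**Wide Random Networks.** Gaussian limits and their covariance recursions are standard (Neal, 1996; Daniely et al., 2016; Hanin, 2021). We use the branching-process description of Liang & Tran-Bach (2022). Raghu et al. (2017) observed that the influence of a layer grows exponentially with the remaining depth. Closest in mechanism, Di Lillo et al. (2025) show that each step-activation layer halves the regularity exponent of a random network as a function of its *input*. We use this halving in parameter space, where finite saturation competes with the output scale.

**Random Equations.** Coverings and second moments of occupation densities are classical tools for deciding whether a Gaussian field hits a point (Geman & Horowitz, 1980; Dalang et al., 2017). Montanari & Subag (2023) apply second moments to independent smooth Gaussian equations on a sphere. Our equations outnumber the unknowns and are correlated through an arbitrary dataset.

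## 3 Background and Preliminaries

Fix $N\ge2$ inputs with $\|x_i\|^2=n_0$. Let $G_{ij}=\langle x_i,x_j\rangle/n_0$, and assume

$$\Delta:=1-\max_{i\ne j}|G_{ij}|>0.$$

The matrix $G$ may be singular. The network has depth $L\ge2$, scalar output, and no biases:

$$\alpha^{(0)}=x,\qquad z^{(\ell)}=n_{\ell-1}^{-1/2}W^{(\ell)\top}\alpha^{(\ell-1)},\qquad \alpha^{(\ell)}=\tanh z^{(\ell)},\qquad f=z^{(L)}.$$

**The two projections.** Let $A_j^{(\ell)}$ be independent standard Gaussian matrices, with $A_0^{(\ell)}$ the initialization. The *block projection* is

$$W^{(\ell)}=A_0^{(\ell)}+d_\ell^{-1/2}\sum_{j=1}^{d_\ell}\phi_j^{(\ell)}A_j^{(\ell)},\qquad \phi^{(\ell)}\in\mathbb R^{d_\ell}.$$

Its dimension is $d=\sum_\ell d_\ell$. The *single projection* is given by the same formula with $d_\ell=d$ and one shared vector $\phi^{(\ell)}=\phi$. Throughout, $d_\ell\ge2$.

### 3.1 Problem Formulation

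As the hidden widths grow, $\phi\mapsto(f(x_i))_{i\le N}$ converges in law, uniformly on every ball, to a continuous Gaussian field $F:\mathbb R^d\to\mathbb R^N$ (Lemma A.1). Define

$$\mathcal E_R(y)=\min_{\|\phi\|\le R}\|F(\phi)-y\|,\qquad \mathcal E(y)=\lim_{R\to\infty}\mathcal E_R(y).$$

Thus $\mathcal E_R(y)$ is the limit in law of the best finite-width residual within radius $R$. The radius is arbitrary but does not grow with the width.

**Definition 3.1 (Critical dimension).** The subspace is *universal* if $\mathcal E(y)=0$ for all $y\in\mathbb R^N$. The critical dimension $d^*(\delta)$ is the least $d$ for which this has probability at least $1-\delta$. For block projections, $d^*$ refers to equal blocks $d_\ell=d/L$.

## 4 A Gaussian Field Approach

Two classical facts will remove the dataset from our probability estimates. Write $\circ$ for the entrywise product.

**Lemma 4.1 (Kaluza, 1928; Oppenheim, 1930).**

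1. *If $a_n>0$ and $a_{n+1}/a_n$ is nondecreasing, then $a_0/\sum_{n\ge0}a_nz^n=1-\sum_{n\ge1}f_nz^n$ with all $f_n\ge0$.*
2. *If $A,B$ are positive semidefinite, then $\det(A\circ B)\ge\det A\prod_iB_{ii}$.*

A heuristic count suggests the thresholds. In a saturated network, rotating block $\ell$ by an angle $\eta^{2^{L-\ell}}$ moves the normalized output by about $\eta$. The blocks together provide $\eta^{-Q}$ distinguishable settings. Each lands within $\eta$ of a target with probability about $\eta^N$.

For a single projection at radius $R$, each hidden layer stretches small displacements by $\sqrt R$, and the output layer stretches them by $R$. The sphere of directions has an image of area $R^{(d-1)(L+1)/2}$, but this image is spread over a region of volume $R^N$.

### 4.1 Main Result: Universality Below the Rank Threshold

Appendix A proves sufficiency in three stages.

**Stage I: one event for all labels.** We construct a smoothed count of solutions that is asymptotically the same random variable for every $y$. Its second moment bounds the probability of universality.

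**Stage II: removing the dataset.** A determinant inequality reduces that second moment to a scalar integral.

**Stage III: reaching the block threshold.** We condition on the low-degree part of the field to obtain high probability up to $Q$.

**Theorem 4.2 (Main Result).** *For every dataset as in Section 3:*

*(a) If $N<\frac{L+1}2(d-1)$, a single projection is universal with probability at least $(1+C_0d^{-1/2})^{-1}$, where $C_0$ is an absolute constant.*

*(b) If $N<Q$, a block projection is universal with positive probability. This probability is also at least $1-(2/\pi)^{L-1}N/(d_1-1)$.*

*(c) For all $\lambda,\delta\in(0,1)$ there is $L_0(\lambda,\delta)$ with the following property. If the blocks are equal, $N\le\lambda Q$, and*

$$L\ge L_0+5\log\log\big(\Delta^{-1}\log(20N)\big),\tag{1}$$

*then the block projection is universal with probability at least $1-\delta$.*

### 4.2 Matching Lower Bounds and the Critical Dimension

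Appendix B proves the converse.

**Theorem 4.3 (Lower Bounds).** *Suppose $N\ge\frac{L+1}2d$ for a single projection, or $N\ge Q+2$ for a block projection. Then for each $y\in\mathbb R^N$, almost surely $\mathcal E(y)>0$.*

For equal blocks, $Q=(2^L-1)(d/L-1)$. Solving the two theorems for $d$ gives the following.

**Corollary 4.4.** *If $N/L$ exceeds a constant depending only on $\delta$, then*

$$d^*_{\rm single}(\delta)-\Big\lfloor\frac{2N}{L+1}\Big\rfloor\in\{1,2\}.$$

*Under (1),*

$$L\Big(1+\frac{N-1}{2^L-1}\Big)\le d^*_{\rm block}(\delta)\le L\Big(2+\frac{N}{\lambda(2^L-1)}\Big).$$

For example, take $L=\lceil\log_2N\rceil+2$, $\Delta\ge N^{-O(1)}$, and $N\to\infty$. Two directions per layer then suffice, whereas a single projection needs $(2+o(1))N/\log_2N$ directions.

### 4.3 Residuals at Finite Radius

Between the rank threshold and the universality threshold, the residual of a single projection decays polynomially in the radius. For $j<N$, set

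$$\gamma(j)=\frac{(L+1)j/2-N}{N-j}.$$

**Theorem 4.5.** *Consider a single projection with $N>d$, and fix $y$.*

*(a) Almost surely, $\inf_{R\ge1}R^{\max\{\gamma(d),0\}}\mathcal E_R(y)>0$.*

*(b) If $0<\gamma<\gamma(d-1)$, then $\liminf_{R\to\infty}\mathbb P(\mathcal E_R(y)\le R^{-\gamma})\ge(1+C_0d^{-1/2})^{-1}$.*

**Remark 4.6.** The field $F$ is not affine on any ball around the origin, by (4) below. This conflicts with the vanishing projected Hessian in Lemma A.9 of Anonymous (2027). That proof bounds $\|P^{(\ell)}u\|^2$ by $2$ for unit $u$, although its mean is the number of parameters in layer $\ell$ divided by $d_\ell$. We use no result of that paper.

## 5 Conclusion

In a wide tanh network, a direction shared by all layers is worth $(L+1)/2$ real labels. A direction confined to layer $\ell$ is worth $2^{L-\ell}$, after one direction per block is spent on scale. Open questions include the values $N\in\{Q,Q+1\}$, whether the separation term in (1) can be dropped, the effect of biases, and how much of this capacity efficient training can reach.

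## A Theoretical Analysis: The Dimension Upper Bound

### A.1 Notation and Setup

Constants $c,C>0$ may depend on the data, labels, depth, subspace dimensions and fixed exponents. They do not depend on $\phi$ or on the small scales $\epsilon,\eta$. Put

$$u_\ell=(1,\phi^{(\ell)}/\sqrt{d_\ell}),\qquad \epsilon_\ell=1/\|u_\ell\|,\qquad \omega_\ell=\epsilon_\ell u_\ell.$$

The point $\omega_\ell$ lies in a hemisphere of $S^{d_\ell}$ and has first coordinate $\epsilon_\ell$. Primes refer to a second parameter $\phi'$. Define centered Gaussian fields by

$$\begin{aligned}\mathbb E Z_i^{(1)}(\phi)Z_j^{(1)}(\phi')&=\langle u_1,u_1'\rangle G_{ij},\\ \mathbb E Z_i^{(\ell+1)}(\phi)Z_j^{(\ell+1)}(\phi')&=\langle u_{\ell+1},u_{\ell+1}'\rangle\,\mathbb E\big[\tanh Z_i^{(\ell)}(\phi)\tanh Z_j^{(\ell)}(\phi')\big],\end{aligned}\tag{2}$$

and set $F=Z^{(L)}$.

**Lemma A.1.** *As the smallest hidden width tends to infinity, the outputs converge in law to $F$ in the space of continuous functions on any closed ball.*

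*Proof.* Given the earlier layers, the preactivations of layer $\ell$ are i.i.d. centered Gaussian fields. Their covariance is $\langle u_\ell,u_\ell'\rangle S_{\ell-1}$, where $S_\ell=n_\ell^{-1}\langle\alpha^{(\ell)}(x_i;\phi),\alpha^{(\ell)}(x_j;\phi')\rangle$. The conditional variance of $S_\ell$ is at most $1/n_\ell$, and its conditional mean is a continuous function of three values of $S_{\ell-1}$. Induction gives convergence of the finite-dimensional distributions.

At a fixed input, the conditional variance of a preactivation increment is at most

$$2\|u_\ell-u_\ell'\|^2+2\|u_\ell\|^2n_{\ell-1}^{-1}\|\alpha^{(\ell-1)}(\phi)-\alpha^{(\ell-1)}(\phi')\|^2.$$

Since tanh is Lipschitz, Jensen's inequality and induction bound the $2p$-th moment of the increment by $C_{p,R}\|\phi-\phi'\|^{2p}$ on the ball of radius $R$, uniformly in the widths. Kolmogorov's criterion gives tightness. ∎

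Let $g_\ell$ be the standard deviation of $Z_i^{(\ell)}(\phi)$, which does not depend on $i$. For a standard normal $U$, we have $\epsilon_1g_1=1$ and $(\epsilon_{\ell+1}g_{\ell+1})^2=\mathbb E\tanh^2(g_\ell U)$. Since $\epsilon_\ell\le1$, induction gives

$$c\le\epsilon_\ell g_\ell\le1.\tag{3}$$

For standard normals $U,U'$ with correlation $x$, define

$$\kappa_g(x)=\frac{\mathbb E[\tanh(gU)\tanh(gU')]}{\mathbb E\tanh^2(gU)},\qquad \kappa(x)=\kappa_\infty(x)=\frac2\pi\arcsin x.$$

**Lemma A.2.** *We have $\kappa_g(x)=\sum_{n\ge0}a_n(g)x^{2n+1}$, with positive coefficients summing to one. For each $n$, $\inf_{g\ge1}a_n(g)>0$ and $a_n(g)\to a_n(\infty)$ as $g\to\infty$. For $g\ge1$ and $x\in[0,1]$,*

$$1-\kappa_g(x)\ge c\min\{\sqrt{1-x},\,g(1-x)\}.$$

*Proof.* The logistic law is a scale mixture of centered normals (Andrews & Mallows, 1974). Hence $\tanh z=\mathbb E\,\mathrm{sign}(z+VU)$ for some positive $V$ independent of $U$. The Gaussian sign-correlation formula gives

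$$\kappa_g(x)=\frac{\mathbb E\arcsin(Bx)}{\mathbb E\arcsin B},\qquad B=(1+V^2/g^2)^{-1/2}(1+V'^2/g^2)^{-1/2},$$

with $V'$ an independent copy of $V$. Since $B$ increases to $1$ with $g$, the claims about coefficients follow.

With positive probability, $V$ and $V'$ are below a fixed constant. On this event $B\ge c$ and $1-B^2\le Cg^{-2}$, so

$$\arcsin B-\arcsin(Bx)\ge\frac{B(1-x)}{\sqrt{1-B^2x^2}}\ge\frac{c(1-x)}{g^{-1}+\sqrt{1-x}}.$$

Take expectations. ∎

Suppose now that $\epsilon_\ell=\epsilon_\ell'$ for all $\ell$, and let $t_\ell=\langle\omega_\ell,\omega_\ell'\rangle$. Define

$$\xi_1(x)=t_1x,\qquad \xi_{\ell+1}(x)=t_{\ell+1}\kappa_{g_\ell}(\xi_\ell(x)).$$

By (2), the cross-covariance of $F(\phi)/g_L$ and $F(\phi')/g_L$ is $K_t=(\xi_L(G_{ij}))_{ij}$. Write $r=\xi_L(1)$ for its diagonal entry, and $K$ for this matrix when all $t_\ell=1$.

Consider a branching process with generation sizes $1=m_L\le\dots\le m_1$, in which each member of generation $\ell+1$ has offspring generating function $\kappa_{g_\ell}$. With $\tau=\prod_\ell t_\ell^{m_\ell}$, composition of generating functions gives

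$$K_t=\mathbb E[\tau G^{\circ m_1}],\qquad K=\mathbb E[G^{\circ m_1}],\qquad r=\mathbb E\tau.\tag{4}$$

All $m_\ell$ are odd, so the signs of the $t_\ell$ affect only the overall sign of $K_t$. In estimates we therefore take $t_\ell\ge0$. Let $\rho_1,\dots,\rho_N$ be the eigenvalues of $K^{-1/2}K_tK^{-1/2}$.

**Lemma A.3.** *Uniformly in $\phi$, and also when all $g_\ell=\infty$,*

$$K\succeq cI,\qquad 0\le\rho_i\le t_1\cdots t_L,\qquad 1-\rho_i\ge c(1-r).$$

*Proof.* Every $G^{\circ m}$ is positive semidefinite, and $\|G^{\circ m}-I\|\le Ne^{-\Delta m}$. Fix an odd $m_0$ with $G^{\circ m}\succeq I/2$ for all $m\ge m_0$. Since $g_1\ge1$, we have $\mathbb P(m_1\ge m_0)\ge a_{(m_0-1)/2}(g_1)\ge c$. This proves the first claim. The second follows from $0\le\tau\le\tau_0:=t_1\cdots t_L$.

On $\{m_1<m_0\}$ we have $1-\tau\le m_0(1-\tau_0)$. Therefore

$$K-K_t\succeq(1-\tau_0)K\succeq c\,\mathbb E[1-\tau;\,m_1<m_0]\,I.$$

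Also $K-K_t\succeq\frac12\mathbb E[1-\tau;\,m_1\ge m_0]\,I$. Average these bounds and use $K\preceq NI$. ∎

### A.2 Stage I: One Event for All Labels

We search over parameters of the form $\omega_\ell=(\epsilon_\ell,\sqrt{1-\epsilon_\ell^2}\,v_\ell)$ with $v_\ell\in S^{d_\ell-1}$. Take $\epsilon_L=\epsilon\to0$ and $\epsilon_\ell=\epsilon_h$ for $\ell<L$. Choose $\epsilon_h$, a resolution $\eta$, and an exponent $q$ as follows.

- **Single projection.** Set $\epsilon_h=\epsilon$, $\eta=\epsilon^{1+\gamma}$ with $\gamma>0$, and $q=(d-1)\big(1+\frac{L-1}{2+2\gamma}\big)$. All $v_\ell$ coincide.
- **Block projection.** Set $\eta=\epsilon^2$, $\epsilon_h=\eta^{2^{L-1}}$, and $q=Q$.

Assume $N<q$. Let $\nu$ be the uniform probability measure on the admissible $v$. For independent $v,v'\sim\nu$, put $s_\ell=|\langle v_\ell,v_\ell'\rangle|$. The density of $1-s_\ell^2$ is proportional to $x^{(d_\ell-3)/2}(1-x)^{-1/2}$. The last factor is increasing, so

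$$\mathbb P(1-s_\ell^2\le x)\le x^{(d_\ell-1)/2}.\tag{5}$$

As $\epsilon\to0$, the quantities in (4) converge to their values at $g_\ell=\infty$, $t_\ell=s_\ell$. We call these the *saturated* values.

**Lemma A.4.** *For small $\epsilon$, the variables $(1-r+\eta^2)^{-N/2}$ are uniformly integrable under $\nu\otimes\nu$.*

*Proof.* Let $\psi(x)=\min\{\sqrt x,x/\epsilon_h\}$. This is an increasing concave bijection of $[0,1]$, with inverse $x\max\{x,\epsilon_h\}$. Write $\psi^j$ for its iterates and $r_\ell=\xi_\ell(1)$.

We have $1-r_\ell\ge1-t_\ell\ge(1-s_\ell)/2$. Lemma A.2 and (3) give $1-r_{\ell+1}\ge c\psi(1-r_\ell)$. By concavity,

$$1-r\ge c\,\Xi,\qquad \Xi=\max_\ell\psi^{L-\ell}(1-s_\ell).$$

Let $\eta^2\le x\le1$. In the block case, $\psi^{-j}(x)=x^{2^j}$ for $j\le L-1$. Independence and (5) then give $\mathbb P(\Xi\le x)\le Cx^{Q/2}$. In the single case,

$$\psi^{-(L-1)}(x)\le x\max\{x,\epsilon\}^{L-1}\le x^{1+(L-1)/(2+2\gamma)},$$

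so $\mathbb P(\Xi\le x)\le Cx^{q/2}$.

In both cases, $\mathbb P(\Xi+\eta^2\le x)\le Cx^{q/2}$ for all $x\le1$. Thus $\mathbb E(\Xi+\eta^2)^{-p/2}$ is bounded for any fixed $p\in(N,q)$. ∎

Define the smoothed solution count

$$\Lambda_\epsilon(y)=\eta^{-N}\int\exp\Big(-\frac{\|K^{-1/2}(F(v)-y)\|^2}{2g_L^2\eta^2}\Big)\,d\nu(v),$$

and set

$$p_*=\lim_{\theta\downarrow0}\liminf_{\epsilon\to0}\mathbb P(\Lambda_\epsilon(0)>\theta),\qquad M=\mathbb E_{v,v'}\prod_i(1-\rho_i^2)^{-1/2},$$

where $M$ uses the saturated eigenvalues.

**Proposition A.5.** *We have $M<\infty$ and $\mathbb P(\text{universal})\ge p_*\ge1/M$. For every finite $\mathcal Y\subset\mathbb R^N$,*

$$\liminf_{\epsilon\to0}\mathbb P\Big(\max_{y\in\mathcal Y}\min_v\|F(v)-y\|\le C\frac\eta\epsilon\sqrt{\log(1/\eta)}\Big)\ge p_*.\tag{6}$$

*Proof.* The vector $g_L^{-1}K^{-1/2}F(v)$ is standard Gaussian, and $\hat y=g_L^{-1}K^{-1/2}y\to0$. Gaussian integration gives $\mathbb E\Lambda_\epsilon(y)\to1$ and

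$$\mathbb E\Lambda_\epsilon(y)\Lambda_\epsilon(y')=\mathbb E_{v,v'}\Big[(\det\Gamma)^{-1/2}e^{-\frac12\|\Gamma^{-1/2}(\hat y,\hat y')\|^2}\Big].$$

Here $\Gamma$ is the joint covariance of the two standardized outputs plus $\eta^2I$. Its eigenvalues are $1+\eta^2\pm\rho_i$.

By Lemma A.3, the integrand is at most $C(1-r+\eta^2)^{-N/2}$. For almost every $(v,v')$ it converges to the integrand of $M$, whatever $y,y'$ are. By Lemma A.4, all these moments converge to the same finite number $M$. Consequently,

$$\mathbb E\big(\Lambda_\epsilon(y)-\Lambda_\epsilon(0)\big)^2\to0.$$

The Paley–Zygmund inequality gives $p_*\ge1/M$.

It follows that, with lower limiting probability at least $p_*$, we have $\Lambda_\epsilon(y)>\eta$ for all $y\in\mathcal Y$. For each such $y$, the exponential in $\Lambda_\epsilon(y)$ exceeds $\eta^{N+1}$ at some $v$. Since $g_L\le1/\epsilon$ and $K\preceq NI$, this proves (6).

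The tolerance in (6) tends to zero, so $\mathcal E$ vanishes on $\mathcal Y$ with probability at least $p_*$. Let $\mathcal Y$ increase to $\mathbb Q^N$ and use that $\mathcal E$ is 1-Lipschitz. ∎

### A.3 Stage II: Removing the Dataset

In this subsection all quantities are saturated. The treatment of quotients of power series below is in the spirit of Hardy (1949, Chapter IV).

**Lemma A.6 (Determinant Inequality).** *For every dataset, $\det(K-K_t)\ge(1-r)^N\det K$.*

*Proof.* Write $\kappa(x)=xA(x^2)$ with $A(z)=\sum_na_nz^n$. The ratio

$$\frac{a_{n+1}}{a_n}=\frac{(2n+1)^2}{(2n+2)(2n+3)}$$

is increasing. By Lemma 4.1, $a_0/A=1-\sum_{i\ge1}f_iz^i$ with $f_i\ge0$. Equivalently, $a_n=\sum_{i=1}^nf_ia_{n-i}$ for $n\ge1$.

Let $A_J(z)=\sum_{n\ge0}a_{n+J}z^n$. The $n$-th coefficient of $a_0A_J/A$ is

$$a_{n+J}-\sum_{i=1}^nf_ia_{n+J-i}\ge0.$$

Hence the following formal series has nonnegative coefficients:

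$$\Phi(x,x'):=\frac{\kappa(x)-\kappa(x')}{(x-x')A(x^2)}=\sum_{j\ge0}x'^{\,j}x^{2\lceil j/2\rceil-j}\frac{A_{\lceil j/2\rceil}(x^2)}{A(x^2)}.$$

It satisfies $1-\kappa(x')/\kappa(x)=(1-x'/x)\Phi(x,x')$.

Let $\bar\xi_\ell$ denote $\xi_\ell$ with all overlaps equal to one, and put $\beta_\ell=1-\xi_\ell/\bar\xi_\ell$. Then

$$\beta_1=1-t_1,\qquad \beta_{\ell+1}=1-t_{\ell+1}+t_{\ell+1}\beta_\ell\,\Phi(\bar\xi_\ell,\xi_\ell).$$

The series $\xi_\ell,\bar\xi_\ell$ have nonnegative coefficients and no constant term. By induction, $\beta_L$ is a power series with nonnegative coefficients.

Summing coefficients in $\bar\xi_L\beta_L=\bar\xi_L-\xi_L$ gives $\beta_L(1)=1-r$. This identity therefore holds on $[-1,1]$ with absolute convergence. So $K-K_t=K\circ B$, where $B=(\beta_L(G_{ij}))_{ij}$ is positive semidefinite with diagonal $1-r$. Apply Oppenheim's inequality. ∎

Define

$$h_1(x)=-\log(1-x),\qquad h_2(x)=-\log(1-x^2),$$

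$$X_\ell=\tfrac12(d_\ell-1)h_2(s_\ell),\qquad \Pi_\ell=s_{\ell+1}\cdots s_L.$$

By (5), each $X_\ell$ is stochastically dominated by an exponential variable of mean one.

**Lemma A.7.** *For each $\ell$,*

$$h_1(r)\le(2/\pi)^{L-1}\Pi_1h_1(s_1),\qquad h_2(r)\le2^{-(L-\ell)}\Pi_\ell h_2(s_\ell).\tag{7}$$

*Moreover, $M\le\mathbb Ee^{\lambda_1\Pi_1X_1}$, where $\lambda_1=(2/\pi)^{L-1}N/(d_1-1)$.*

*Proof.* At $x=\cos\vartheta$, the ratio of the derivatives of $h_1(\kappa(x))$ and $h_1(x)$ is $\tan(\vartheta/2)/\vartheta$. By convexity of $\tan$, this is at most $2/\pi$ on $(0,\pi/2]$. Thus $h_1(\kappa(x))\le\frac2\pi h_1(x)$.

Euler's product gives $\cos(\pi w/2)\le1-w^2$ on $[0,1]$. At $w=\kappa(x)$, this says $h_2(\kappa(x))\le\frac12h_2(x)$.

Convexity gives $h_j(sx)\le sh_j(x)$ for $s\in[0,1]$. Iterate these bounds along $r_{\ell+1}=s_{\ell+1}\kappa(r_\ell)$, starting from $r_\ell\le s_\ell$, to obtain (7).

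The ratio $h_2(x)/h_1(x)=1-\log(1+x)/h_1(x)$ is increasing, since $\log(1+x)/x$ decreases and $h_1(x)/x$ increases. Using $\rho_i\le s_1$, Lemma A.6, and (7) in turn,

$$\sum_ih_2(\rho_i)\le\frac{h_2(s_1)}{h_1(s_1)}\sum_ih_1(\rho_i)\le\frac{h_2(s_1)}{h_1(s_1)}Nh_1(r)\le2\lambda_1\Pi_1X_1.\qquad∎$$

*Proof of Theorem 4.2(a,b) and Theorem 4.5(b).* For blocks, Proposition A.5 applies whenever $N<Q$. If $\lambda_1<1$, then $M\le(1-\lambda_1)^{-1}$. This proves Theorem 4.2(b).

For a single projection, the hypothesis gives $N<q$ for small $\gamma>0$. It also gives

$$\lambda_1<\frac{L+1}2\Big(\frac2\pi\Big)^{L-1}\le\frac3\pi<1.$$

We have $\Pi_1\le s_1\le\sqrt{2X_1/(d-1)}$, and $e^{px}\le1+pe^x$ for $p\in[0,1]$. Therefore

$$M\le1+\sqrt{\frac2{d-1}}\int_0^\infty\sqrt x\,e^{-(1-3/\pi)x}\,dx\le1+\frac{C_0}{\sqrt d}.$$

This proves Theorem 4.2(a).

When $N>d$, the condition $N<q$ is equivalent to $\gamma<\gamma(d-1)$. The search sphere has radius at most $\sqrt d/\epsilon$. Apply (6) with $\epsilon=\sqrt d/R$ and a slightly larger admissible $\gamma$ to obtain Theorem 4.5(b). ∎

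### A.4 Stage III: Reaching the Block Threshold

*Proof of Theorem 4.2(c).* Let $d_\ell=k$. It suffices to prove $p_*\ge1-6\delta$ for $\delta\le1/2$. Choose $J$ with $\lambda'=\lambda/(1-2^{-J})<1$, and set

$$m_*=\lceil\Delta^{-1}\log(N^2/\delta)\rceil,\qquad \mu=576\,\delta^{-1}(8/\pi^2)^{L-1}\log m_*.$$

Since $\log(\pi^2/8)>1/5$, condition (1) with $L_0$ large ensures $L>J$ and $\mu\le(1-\lambda')/2$. For $m>m_*$,

$$\|G^{\circ m}-I\|\le\zeta:=\delta/N\le1/4.\tag{8}$$

*Step 1: a weighted count.* Split (4), with signed overlaps, according to whether $m_1\le m_*$. Both parts are covariance kernels. On the search set we may thus realize $F/g_L$ as a sum $F^{\rm lo}+F^{\rm hi}$ of independent Gaussian fields. Denote their covariance matrices by the same superscripts.

For a constant $T>0$ chosen below, put

$$b(v)=(K^{\rm hi})^{-1/2}F^{\rm lo}(v),\qquad w(v)=\Big(\frac{\det K^{\rm hi}}{\det K}\Big)^{1/2}e^{\|b(v)\|^2/2}\,\mathbf 1\{\|b(v)\|^2\le T\}.$$

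Let $\Lambda^w_\epsilon$ be $\Lambda_\epsilon(0)$ with $w(v)$ inserted in the integral. Then $\Lambda_\epsilon^w\le e^{T/2}\Lambda_\epsilon(0)$.

Condition on $F^{\rm lo}$. As $\epsilon\to0$, the smoothed conditional Gaussian densities converge uniformly over bounded $b$, and $w$ cancels the one-point density. Hence $\mathbb E\Lambda_\epsilon^w\to\mathbb P(\|b\|^2\le T)$. From here on, all quantities are saturated.

Let $\tilde\rho_i$ be the eigenvalues of $(K^{\rm hi})^{-1/2}K_t^{\rm hi}(K^{\rm hi})^{-1/2}$. For almost every $(v,v')$, on the event $\|b\|^2,\|b'\|^2\le T$, the limiting conditional two-point term is

$$\prod_i(1-\tilde\rho_i^2)^{-1/2}\exp\frac{\pm2\tilde\rho_ib_ib_i'-\tilde\rho_i^2(b_i^2+b_i'^2)}{2(1-\tilde\rho_i^2)}$$

in the corresponding eigenbasis. Off that event it is zero. The $i$-th exponent is at most $\tilde\rho_i(b_i^2+b_i'^2)/2$.

The weight is bounded, so the uniform integrability from Stage I still applies. It gives

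$$\limsup_{\epsilon\to0}\mathbb E(\Lambda_\epsilon^w)^2\le M':=\mathbb E\Big[e^{T\max_i\tilde\rho_i}\prod_i(1-\tilde\rho_i^2)^{-1/2}\Big].$$

By Paley–Zygmund, $p_*\ge\mathbb P(\|b\|^2\le T)^2/M'$.

*Step 2: the low-degree part is small.* Apply (7) with $s_1=1-1/m_*$ and all other overlaps equal to one. Since $x\le h_1(x)$,

$$p_{\rm lo}:=\mathbb P(m_1\le m_*)\le4\,\mathbb E(1-1/m_*)^{m_1}\le4(2/\pi)^{L-1}\log m_*\le\mu\le\tfrac12.$$

By (8), $K^{\rm hi}\succeq I/3$, and so $\mathbb E\|b\|^2\le3Np_{\rm lo}$. Take $T=3Np_{\rm lo}/\delta$. Markov's inequality gives $\mathbb P(\|b\|^2\le T)\ge1-\delta$.

*Step 3: the high-degree correlations.* Let $\tilde r=\mathbb E[\tau\mid m_1>m_*]$. Generation sizes are increasing functions of the independent offspring counts, whereas $\tau$ is decreasing. An increasing and a decreasing function of independent variables have nonpositive covariance (Harris, 1960). Thus $\tilde r\le r$.

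By (8),

$$K^{\rm hi}\pm K_t^{\rm hi}\succeq(1\pm\tilde r)\frac{1-\zeta}{1+\zeta}K^{\rm hi},\qquad K_t^{\rm hi}\preceq2\tilde rK^{\rm hi}.$$

It follows that

$$\prod_i(1-\tilde\rho_i^2)^{-1/2}\le e^{3\delta+Nh_2(r)/2},\qquad \max_i\tilde\rho_i\le4\,\mathbb E[\tau;\,m_1>m_*].$$

We next claim that

$$\mathbb E[\tau;\,m_1>m_*]\le3(2/\pi)^{L-1}\Pi_1h_2(s_1).$$

For $s_1\ge1/2$, use (7) and $h_1(s_1)\le3h_2(s_1)$. For $s_1<1/2$, use $s_1^m\le4s_1^22^{-m}$ for $m\ge2$, apply (7) with first overlap $1/2$, and note that $4\log2<3$.

Since $N\le2^L(k-1)$, these bounds and Step 2 give $T\max_i\tilde\rho_i\le\mu\Pi_1X_1$.

*Step 4: integration.* Multiply the second inequality in (7) by $2^{L-\ell}(k-1)/2$ and sum over $\ell\le J$. As $N\le\lambda2^L(k-1)$, we obtain

$$\tfrac12Nh_2(r)\le\lambda'\,\Pi_J\sum_{\ell\le J}X_\ell.$$

The variables $\Pi_J,X_1,\dots,X_J$ are independent, and $\mathbb Es_\ell\le k^{-1/2}\le2^{-1/2}$. Using $e^{px}\le1+pe^x$ again,

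$$M'\le e^{3\delta}\,\mathbb E\,e^{(\lambda'+\mu)\Pi_J\sum_{\ell\le J}X_\ell}\le e^{3\delta}\Big[1+2^{-(L-J)/2}\Big(\frac2{1-\lambda'}\Big)^J\Big].$$

For $L_0$ large, this is at most $e^{4\delta}$. Hence $p_*\ge(1-\delta)^2e^{-4\delta}\ge1-6\delta$. ∎

## B A Dimension Lower Bound for Random Projections

The converse must control the whole subspace, including parameters whose layers have unrelated scales. Fix $y$ and define

$$H(\phi)=\epsilon_L(F(\phi)-y),\qquad \varrho(\phi,\phi')=\big(\mathbb E\|H(\phi)-H(\phi')\|^2\big)^{1/2}.$$

### B.1 Covering the Subspace

Let $\chi_\epsilon(s)=\min\{\sqrt s,\,s/\sqrt\epsilon\}$. This function is increasing and subadditive.

**Lemma B.1.** *Let $Y,Y'$ be centered and jointly Gaussian, with variances in $[c_0,1]$, where $c_0>0$. Let $\epsilon,\epsilon'\in(0,1]$. If $\|Y-Y'\|_{L^2}\le s$ and $|\epsilon-\epsilon'|\le s$, then*

$$\|\tanh(Y/\epsilon)-\tanh(Y'/\epsilon')\|_{L^2}\le C(c_0)\,\chi_\epsilon(s).$$

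*Proof.* Since tanh is bounded, we may assume $s\le\sqrt{c_0}/2$. Let $(Y_a,\epsilon_a)$, $a\in[0,1]$, interpolate linearly between the two pairs. Put $w=Y_a/\epsilon_a$ and $T_a=\tanh w$. Then

$$\partial_aT_a=\epsilon_a^{-1}\operatorname{sech}^2(w)\,\big[Y'-Y-(\epsilon'-\epsilon)w\big].$$

The variance of $Y_a$ is at least $c_0/4$. Thus $w$ has density at most $C\epsilon_a$, and Gaussian regression gives $\mathbb E[(Y'-Y)^2\mid w]\le Cs^2(1+w^2)$. Consequently,

$$\mathbb E|\partial_aT_a|\le Cs,\qquad \mathbb E|\partial_aT_a|^2\le Cs^2/\epsilon_a.$$

The first bound gives $\mathbb E(T_1-T_0)^2\le2\mathbb E|T_1-T_0|\le Cs$, which suffices when $s>\epsilon/2$. Otherwise $\epsilon_a\ge\epsilon/2$, and the second gives $\mathbb E(T_1-T_0)^2\le Cs^2/\epsilon$. ∎

Put $\sigma_\ell=\|\omega_\ell-\omega_\ell'\|$. Let $D_\ell$ be the $L^2$ distance between $\tanh Z_i^{(\ell)}(\phi)$ and $\tanh Z_i^{(\ell)}(\phi')$, with $D_0=0$. By (2), the two normalized preactivations $\epsilon_\ell Z_i^{(\ell)}$ are at $L^2$ distance at most $D_{\ell-1}+\sigma_\ell$. Also $|\epsilon_\ell-\epsilon_\ell'|\le\sigma_\ell$. Lemma B.1 and (3) give

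$$D_\ell\le C\chi_{\epsilon_\ell}(D_{\ell-1}+\sigma_\ell),\qquad \varrho\le C(D_{L-1}+\sigma_L).$$

Iterating with subadditivity and $\chi_\epsilon(s)\le\sqrt s$ yields

$$\varrho\le C\Big(\sigma_L+\sum_{\ell<L}\chi_{\epsilon_\ell}(\sigma_\ell)^{2^{-(L-1-\ell)}}\Big).\tag{9}$$

For a single projection, iterating with $\chi_\epsilon(s)\le s/\sqrt\epsilon$ also yields

$$\varrho\le C\epsilon_1^{-(L-1)/2}\sigma_1.\tag{10}$$

We use one elementary covering fact. For $0<\sigma\le\bar\epsilon\le1$, the band $\{0<\epsilon_\ell\le\bar\epsilon\}$ in $S^{d_\ell}$ can be covered by $C\bar\epsilon\sigma^{-d_\ell}$ sets of diameter at most $\sigma$.

**Lemma B.2.** *For small $\eta$, the block parameter space can be covered by $C\eta^{-(Q+1)}\log^L(1/\eta)$ sets of $\varrho$-diameter at most $\eta$.*

*Proof.* Fix a hidden layer and a small $\zeta>0$. Cover the band $\{\epsilon_\ell\le4\zeta^2\}$ by $C\zeta^{-2(d_\ell-1)}$ sets of diameter $\zeta^2$.

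For each dyadic $\bar\epsilon\in[4\zeta^2,1]$, cover $\{\bar\epsilon/2<\epsilon_\ell\le\bar\epsilon\}$ by subsets of diameter $\zeta\sqrt{\bar\epsilon/2}$. As $d_\ell\ge2$, their number is at most

$$C\zeta^{-d_\ell}\bar\epsilon^{\,1-d_\ell/2}\le C\zeta^{-2(d_\ell-1)}.$$

There are $O(\log(1/\zeta))$ bands, and $\chi_{\epsilon_\ell}(\sigma_\ell)\le\zeta$ within every set.

Take $\zeta=(c\eta)^{2^{L-1-\ell}}$ in layer $\ell$. Cover the output hemisphere by $C\eta^{-d_L}$ sets of diameter $c\eta$. By (9), the product sets have $\varrho$-diameter at most $\eta$, and the exponents sum to $Q+1$. ∎

### B.2 Impossibility Below the Critical Dimension

**Lemma B.3.** *There is $\eta_0>0$ such that, for either projection and any parameter set $\mathcal A$ of $\varrho$-diameter at most $\eta\le\eta_0$,*

$$\mathbb P\Big(\inf_{\mathcal A}\|H\|\le\eta\Big)\le C\big(\eta\log(1/\eta)\big)^N.$$

*Proof.* The single parameter space is the diagonal of a block parameter space. In both cases, Lemma B.2 therefore gives covering numbers polynomial in the inverse scale.

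Fix $\phi_0\in\mathcal A$. The mean of $H$ varies by at most $\eta$ on $\mathcal A$. Apply Dudley's entropy bound and the Borell–TIS inequality (Adler & Taylor, 2007, Theorems 1.3.3 and 2.1.1) to each centered coordinate. They give, respectively,

$$\mathbb E\sup_{\mathcal A}\|H-H(\phi_0)\|\le C\eta\sqrt{\log(1/\eta)},$$

$$\mathbb P\Big(\sup_{\mathcal A}\|H-H(\phi_0)\|>\eta\log(1/\eta)\Big)\le Ce^{-c\log^2(1/\eta)}\le C\eta^N.$$

Outside the last event, $\inf_{\mathcal A}\|H\|\le\eta$ forces $\|H(\phi_0)\|\le2\eta\log(1/\eta)$. The covariance of $H(\phi_0)$ is $(\epsilon_Lg_L)^2K\succeq cI$, by (3) and Lemma A.3. Its density is thus bounded by $C$, and the claim follows. ∎

*Proof of Theorem 4.3 and Theorem 4.5(a).* For blocks, $\|H\|\le\|F-y\|$. Lemmas B.2 and B.3 give

$$\mathbb P(\mathcal E(y)\le\eta)\le C\eta^{N-Q-1}\log^{N+L}(1/\eta).$$

This tends to zero with $\eta$ when $N\ge Q+2$.

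For a single projection with $N>d$, set $\gamma=\max\{\gamma(d),0\}$. Then $(1+\gamma)(N-d)\ge d(L-1)/2$. Fix a small $\theta>0$. For $j\ge0$, let $\bar\epsilon=2^{-j}$ and $\eta_j=\theta\bar\epsilon^{\,1+\gamma}$.

By (10), the shell $\{\bar\epsilon/2<\epsilon_1\le\bar\epsilon\}$ can be covered by $C\bar\epsilon^{\,1-d(L-1)/2}\eta_j^{-d}$ sets of $\varrho$-diameter at most $\eta_j$. By Lemma B.3, the probability that $\|H\|\le\eta_j$ somewhere on this shell is at most

$$C\theta^{N-d}\,2^{-j}\big(j+\log(1/\theta)\big)^N.$$

The sum over $j$ tends to zero with $\theta$. Hence, almost surely, there is $\theta>0$ such that

$$\|F(\phi)-y\|=\|H(\phi)\|/\epsilon_1\ge\theta\epsilon_1^{\gamma}\qquad\text{for every }\phi.$$

On the ball of radius $R\ge1$ we have $\epsilon_1\ge1/(2R)$, which proves Theorem 4.5(a). Finally, if $N\ge(L+1)d/2$, then $N>d$ and $\gamma=0$, so $\mathcal E(y)\ge\theta>0$. ∎
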